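# A SHORT PROOF OF THE TRADE-OFFS IN FINITE LEARNING OF MINIMAL PROGRAMS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Kucevalovs, Krasts, Freivalds, and Zeugmann [1] described a class of functions whose minimal programs can be finitely learned with probability 1/2, but not deterministically, not with frequency above 1/2, and not with $o(\log n)$ bits of advice. We obtain all six assertions of their main theorem from a three-line numbering and one use of the pigeonhole principle, strengthening two of them. Our class, like theirs, is a subclass of the indexed family of constant functions. Their statement calls the class itself an indexed family, and we prove that with this requirement the theorem is false. The same argument yields their second theorem for every Gödel numbering.

*Keywords:* inductive inference; minimal programs; probabilistic learning; frequency learning; advice

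## 1. Introduction

In Gold's [2] model of finite learning, an algorithm reads the values of a recursive function and must commit itself to a single program for it. Such a learner can be helped in several ways. It may toss coins, as in Freivalds [3]. It may work on several functions at once and err on some of them, as in Kinber *et al.* [4]. Or it may receive advice, as in Freivalds and Zeugmann [5].

Kucevalovs *et al.* [1] compared these resources when the program has to be minimal. Their main result, Theorem 5 of [1], gives a class on which coin tossing succeeds while the other two resources fail. Its proof, the only one known to us, builds an auxiliary numbering of total functions by dovetailing against strategies with advice. It then merges this numbering with a Gödel numbering and passes through three nested classes. Frequency learners are handled separately, by Trakhtenbrot's [6] theorem on frequency computation.

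In the present paper the numbering is written down directly and mentions no strategies at all. Each constant function gets two candidate programs, and one halting computation decides which is minimal. A single pigeonhole argument then defeats deterministic learners, frequency learners, and learners with advice. No auxiliary family and no theorem on frequency computation is needed. In addition, the probability 2/3 for nearly minimal learning improves to 1, and every positive frequency is excluded.

One point of the statement has to be corrected. The class is called an *indexed family* in [1], a term defined there to mean a recursively enumerable class. However, it is selected from the constant functions by a noneffective condition, and no enumeration is given. We show that no indexed family has the asserted properties in any Gödel numbering. So the literal statement cannot be proved. We prove it with "subclass of an indexed family," which is what the construction in [1] supplies.

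Several ideas are borrowed. From [1] we take the plan of giving each constant adjacent programs, diagonalizing by the choice among them, and discarding the constants that have an earlier program. The study of minimal identification in specially designed Gödel numberings goes back to Freivalds (see the survey [7]). Placing a Gödel numbering at the powers of two is a standard device (cf. Teutsch and Zimand [8, Proposition 3]). Our result on indexed families is a probabilistic variant of Blum's [9] theorem that the set of minimal programs is immune, and of its extensions to lists of bounded size by Fenner and Schaefer [10] and in [8, Theorem 20]. None of these results is used in the proofs.

## 2. Notations and Definitions

Let $\mathbb N=\{0,1,2,\dots\}$. We write $\mathcal P$ and $\mathcal R$ for the partial recursive and the total recursive functions of one variable. The constant function with value $k$ is $C_k$.

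A *numbering* is a sequence $\varphi_0,\varphi_1,\dots$ such that $\varphi_i(x)$ is partial recursive in $(i,x)$. It is a *Gödel numbering* if for every numbering $\theta$ there is an $h\in\mathcal R$ with $\theta_i=\varphi_{h(i)}$ for all $i$. The least $i$ with $\varphi_i=f$ is denoted by $\min_\varphi f$. An *indexed family* is a class $\{f_i\mid i\in\mathbb N\}$ such that $f_i(x)$ is total recursive in $(i,x)$.

Let $\langle e,w,y,j\rangle$ be the number obtained by interleaving the binary digits of $e,w,y,j$. This is a recursive bijection from $\mathbb N^4$ onto $\mathbb N$, and its value is below $2^{4s}$ whenever all four arguments are below $2^s$. As in [1], $\log N$ is the length of $N$ in binary.

### 2.1. *Deterministic Learning*

A *strategy* is an algorithm that reads $f(0),f(1),\dots$ and outputs a sequence of hypotheses. Its *answer* is the first hypothesis output twice in succession, if there is one. It *finitely converges* if it has an answer and repeats it forever. Given a program for $f$, the answer can be found by simulation whenever it exists.

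**Definition 2.1.** A strategy *FIN$_\varphi$-identifies* $\mathcal U\subseteq\mathcal R$ if, on every $f\in\mathcal U$, it finitely converges to some $i$ with $\varphi_i=f$. We speak of *MIN-FIN$_\varphi$*-identification if always $i=\min_\varphi f$. We speak of *NEARLY-MIN-FIN$_\varphi$*-identification if always $i\le\min_\varphi f+c$, where $c$ does not depend on $f$. We write $\mathcal U\in\mathit{FIN}$ if $\mathcal U$ can be *FIN*$_\varphi$-identified for some numbering $\varphi$.

### 2.2. *Nonconstructive, Frequency, and Probabilistic Learning*

We identify binary words with natural numbers in length-lexicographic order. Thus words of length less than $s$ are numbers below $2^s$.

**Definition 2.2.** A strategy identifies $\mathcal U$ *with nonconstructivity* $d$ if for every $N$ there is a help-word $w$ of length at most $d(N)$ such that, given $w$ as an extra input, it identifies $\mathcal U\cap\{\varphi_0,\dots,\varphi_N\}$.

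**Definition 2.3.** A strategy *MIN-FIN$_\varphi^{(m,n)}$-identifies* $\mathcal U$ if, reading any $n$ distinct functions $f_1,\dots,f_n\in\mathcal U$ in parallel, it finitely converges to a tuple $(i_1,\dots,i_n)$ with $i_j=\min_\varphi f_j$ for at least $m$ values of $j$.

**Definition 2.4.** A *probabilistic* strategy may toss a fair coin. It identifies $\mathcal U$ *with probability* $p$ if, on each $f\in\mathcal U$, it meets the relevant requirement of Definition 2.1 with probability at least $p$.

## 3. Results

We begin with the main theorem. The assertions are numbered as in [1, Theorem 5], where (3) is stated only for probability $2/3$ and (5) only for $m/n>1/2$.

**Theorem 1.** There are a Gödel numbering $\varphi$ and a subclass $\mathcal U$ of the indexed family $\{C_k\mid k\in\mathbb N\}$ such that

1. $\mathcal U\in\mathit{FIN}$,
2. $\mathcal U$ is *MIN-FIN*$_\varphi$-identifiable with probability $1/2$,
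3. $\mathcal U$ is *NEARLY-MIN-FIN*$_\varphi$-identifiable deterministically, and hence with probability $2/3$,
4. $\mathcal U$ is not *MIN-FIN*$_\varphi$-identifiable deterministically,
5. $\mathcal U$ is not *MIN-FIN*$_\varphi^{(m,n)}$-identifiable for any $1\le m\le n$,
6. $\mathcal U$ is not deterministically *MIN-FIN*$_\varphi$-identifiable with nonconstructivity $o(\log N)$.

**Proof.** *Part I. The construction.* Fix a Gödel numbering $\psi$. For $k=\langle e,w,y,j\rangle$ put

$$
\begin{aligned}
\varphi_{3k}&=C_k &&\text{if }\psi_e(k)\text{ is defined and equals }3k+1,\\
\varphi_{3k+1}&=C_k, &&\\
\varphi_{3k+2}&=\psi_i &&\text{if }k=2^i.
\end{aligned}
$$

Where the condition fails, the function is nowhere defined. The conditions are recursively enumerable, so $\varphi$ is a numbering. It is a Gödel numbering because $\psi_i=\varphi_{3\cdot2^i+2}$.

Call $k$ *bad* if $C_k=\psi_i$ for some $i$ with $2^i<k$, and *good* otherwise. Each $i$ accounts for at most one bad number, so at most $r$ numbers below $2^r$ are bad. Let
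$$\mathcal U=\{C_k\mid k\text{ is good}\}.$$

If $k=\langle e,w,y,j\rangle$ is good, then $C_k$ has no $\varphi$-program below $3k$. Therefore

$$
\min\nolimits_\varphi C_k=\begin{cases}3k,&\text{if }\psi_e(k)=3k+1,\\ 3k+1,&\text{otherwise.}\end{cases}\tag{$*$}
$$

In neither case is $\psi_e(k)$ the minimal program of $C_k$.

*Part II. The positive assertions.* Read $k=f(0)$. Always outputting $3k+1$ proves (1), and also (3) with $c=1$. Choosing between $3k$ and $3k+1$ by one coin toss proves (2).

*Part III. The negative assertions.* Let $S$ be any deterministic strategy that reads $n$ functions and a help-word. For all $e,w,y$ and $1\le j\le n$, let $g(\langle e,w,y,j\rangle)$ be the $j$th component of the answer of $S$, with help-word $w$, on

$$
\bigl(C_{\langle e,w,y,1\rangle},\dots,C_{\langle e,w,y,n\rangle}\bigr).\tag{$**$}
$$

If there is no answer, or $j$ is out of range, $g$ is undefined. Then $g\in\mathcal P$. From now on fix $e$ with $\psi_e=g$.

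Take any $s$ with $2^s>\max\{e,n,4s\}$ and any $w<2^s$. The $2^s$ sets
$$\{\langle e,w,y,j\rangle\mid 1\le j\le n\},\qquad y<2^s,$$
are pairwise disjoint and lie below $2^{4s}$, where there are at most $4s$ bad numbers. Hence one of them contains only good numbers. For this $y$, the tuple $(**)$ consists of $n$ distinct members of $\mathcal U$, all having programs below $N=3\cdot2^{4s}$. Since $g=\psi_e$, Equation $(*)$ shows that *on this tuple, $S$ with help-word $w$ finds none of the $n$ minimal programs.*

For strategies that ignore the help-word, this proves (5), and its case $n=1$ is (4). For $n=1$ and arbitrary $S$, it shows that no help-word of length less than $s$ works for $\mathcal U\cap\{\varphi_0,\dots,\varphi_N\}$. So the nonconstructivity must satisfy $d(3\cdot2^{4s})\ge s$ for all large $s$. As $\log(3\cdot 2^{4s})=4s+2$, this proves (6). □

The proof of the main theorem is now complete. The next result explains why the word "subclass" is needed. It uses the recursion theorem (cf. Rogers [11]): if $\varphi$ is a Gödel numbering and $\theta$ is any numbering, then $\varphi_z=\theta_z$ for some $z$.

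**Theorem 2.** Let $\varphi$ be a Gödel numbering, $\mathcal V$ an infinite indexed family, $S$ a probabilistic strategy, $c\in\mathbb N$, and $p>0$. Then there is an $f\in\mathcal V$ on which $S$ gives an answer in $[\min_\varphi f,\ \min_\varphi f+c]$ with probability less than $p$.

**Proof.** Suppose not, and let $(f_i)_{i\in\mathbb N}$ be a total numbering of $\mathcal V$. Let $T(f,b)$ be the probability that $S$ gives an answer greater than $b$ on $f$. Put
$$\mathcal V_b=\{f\in\mathcal V\mid \min\nolimits_\varphi f>b\},\qquad q_b=\sup\{T(f,b)\mid f\in\mathcal V_b\}.$$
Each $\mathcal V_b$ omits only finitely many members of $\mathcal V$, and so is nonempty. The numbers $q_b\in[0,1]$ are nonincreasing and have a limit $q$. Fix $b$ and a rational $r$ with $q_b-p<r<q$.

For every $z$ we have $q_{b+z+c}>r$. Hence there is an $i$ with
$$f_i\in\mathcal V_b\qquad\text{and}\qquad T(f_i,b+z+c)>r.$$
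Both conditions are recursively enumerable in $(i,z)$. The first says that $f_i$ differs from each of finitely many fixed recursive functions. The second, if true, is confirmed by running $S$ for sufficiently many steps on all outcomes of its coin tosses. So we can compute such an index $i(z)$ from $z$.

By the recursion theorem there is a $z$ with $\varphi_z=f_{i(z)}$. Call this function $f$. Then $b<\min_\varphi f\le z$, so by our supposition the answer on $f$ lies in $(b,z+c]$ with probability at least $p$. Consequently,
$$q_b\ \ge\ T(f,b)\ \ge\ p+T(f,b+z+c)\ >\ p+r\ >\ q_b,$$
a contradiction. □

**Corollary 3.** In a Gödel numbering, no indexed family satisfies both (2) and (4) of Theorem 1. Thus Theorem 5 of [1] is false if "indexed family" is read as defined there.

**Proof.** By Theorem 2, an indexed family satisfying (2) is finite. For a finite class, a deterministic strategy can wait until the data single out one member and then look up its minimal program in a table. So (4) fails. □

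**Remark.** One can keep "indexed family" if $\varphi$ is only required to be a numbering of all of $\mathcal P$. Let $\theta_{i,x}$ agree with $\psi_i$, except that at $x$ it is defined only if $\psi_i(0)$ and $\psi_i(x)$ are defined and different. No $\theta_{i,x}$ is a constant $C_k$. Every other $\psi_i$ equals some $\theta_{i,x}$: take an $x$ where $\psi_i$ is undefined or, if $\psi_i$ is total, where it differs from $\psi_i(0)$. Now let the programs $3k+2$ enumerate the functions $\theta_{i,x}$. Then $(*)$ holds for every $k$, and Parts II and III give (1)–(6) for the indexed family of all constants.

Theorem 2 also gives the opposite trade-off. In [1, Theorem 6] it is obtained for one specially built Gödel numbering and for probabilities above $1/2$. We keep the idea used there of letting each function record the minimal programs of its predecessors.

**Theorem 4.** For every Gödel numbering $\varphi$ there is a class $\mathcal U$ of constant functions such that

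1. $\mathcal U$ is not *MIN-FIN*$_\varphi$-identifiable with any probability $p>0$,
2. $\mathcal U$ is *MIN-FIN*$_\varphi^{(n-1,n)}$-identifiable for every $n\ge1$,
3. $\mathcal U$ is not *MIN-FIN*$_\varphi$-identifiable deterministically.

**Proof.** List all pairs $(S_v,p_v)$, $v\in\mathbb N$, of a probabilistic strategy and a positive rational. Fix an effective one-to-one coding of finite sequences by numbers. Suppose that $f_0,\dots,f_{v-1}$ have been chosen. The constants whose values code the sequences
$$(\min\nolimits_\varphi f_0,\dots,\min\nolimits_\varphi f_{v-1},x),\qquad x\in\mathbb N,$$
form an infinite indexed family. By Theorem 2 it has a member $f_v$ whose minimal program $S_v$ finds with probability less than $p_v$. The class $\mathcal U=\{f_v\mid v\in\mathbb N\}$ satisfies (1), and hence (3).

Distinct members of $\mathcal U$ code sequences of different lengths. Given $n$ of them, the longest sequence lists the minimal programs of the other $n-1$, at positions determined by their lengths. Output these programs, and $0$ for the remaining function. This proves (2). □

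## 4. Conclusions and Open Problems

The three lower bounds of Theorem 1 have a common cause. On constant functions, a frequency learner or a learner with advice can be folded into one partial recursive function $\psi_e$, and $\psi_e$ misses the minimal program of every good constant with first coordinate $e$. A coin toss is unaffected, since only two candidates remain. Theorem 2 shows that, in a Gödel numbering, a noneffective selection of the class cannot be avoided.

Theorem 4 holds in every Gödel numbering, whereas Theorem 1 uses one made for the purpose. We have not determined which Gödel numberings admit a class with all six properties.

## References

[1] I. Kucevalovs, O. Krasts, R. Freivalds, and T. Zeugmann, "On the influence of technology on learning processes," *Parallel Processing Letters*, vol. 24, no. 2, 2014.

[2] E. M. Gold, "Language identification in the limit," *Inform. Control*, vol. 10, no. 5, pp. 447–474, 1967.

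[3] R. Freivalds, "Finite identification of general recursive functions by probabilistic strategies," in *Fundamentals of Computation Theory, FCT '79*, pp. 138–145, Akademie-Verlag, 1979.

[4] E. Kinber, C. H. Smith, M. Velauthapillai, and R. Wiehagen, "On learning multiple concepts in parallel," *J. Comput. Syst. Sci.*, vol. 50, no. 1, pp. 41–52, 1995.

[5] R. Freivalds and T. Zeugmann, "On the amount of nonconstructivity in learning recursive functions," in *TAMC 2011*, vol. 6648 of *Lecture Notes in Computer Science*, pp. 332–343, Springer, 2011.

[6] B. A. Trakhtenbrot, "On the frequency computation of functions," *Algebra i Logika*, vol. 2, no. 1, pp. 25–32, 1963 (in Russian).

[7] R. Freivalds, "Inductive inference of minimal programs," in *Proceedings of COLT 1990*, Morgan Kaufmann, 1990.

[8] J. Teutsch and M. Zimand, "On approximate decidability of minimal programs," arXiv:1409.0496, 2014.

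[9] M. Blum, "On the size of machines," *Inform. Control*, vol. 11, no. 3, pp. 257–265, 1967.

[10] S. Fenner and M. Schaefer, "Bounded immunity and btt-reductions," *Math. Logic Quart.*, vol. 45, no. 1, pp. 3–21, 1999.

[11] H. Rogers, Jr., *Theory of Recursive Functions and Effective Computability*. McGraw-Hill, 1967.
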